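\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{rem}[theo]{Remark}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Read}{\mathsf{Read}}

\begin{document}

\title{A sharp factor three in the large deviations of last-particle Adaptive Multilevel Splitting with Markov moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm estimates a small probability $p$ with $n$ interacting replicas. In the idealized setting, where eliminated replicas are redrawn exactly from a conditional distribution, Br\'ehier proved a Large Deviations Principle with an explicit rate function $I$. In practice, one applies an invariant Markov kernel to a copy of a uniformly chosen survivor.

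We determine the largest factor by which such moves can improve on $I$, for the last-particle algorithm and a score with a continuous, strictly increasing distribution function. For all $p,y\in(0,1)$ and every measurable family of invariant kernels, the estimator falls near $y$ with probability at least $\exp(-3nI(y)-o(n))$. For an even number of Metropolis--Hastings steps, $3$ can be replaced with $1$. In general it cannot be lowered: for any $c<3$, one step of a reversible antithetic kernel gives a rate at least $cI$, provided that $p$ is small and that the deviation is small enough, depending on $p$. This kernel uses the distribution of the score, so it is an extremal example and not a practical method.
\end{abstract}

\section{Introduction}

Many questions in reliability, statistical physics and Bayesian computation reduce to estimating $p=\PP(h(Y)>a)$, where $Y$ is a random state, $h$ is a real-valued score, and $p$ is too small for direct simulation. Splitting methods drive a population of $n$ replicas towards the rare event by eliminating those with a low score and duplicating the others. In the Adaptive Multilevel Splitting (AMS) algorithm \cite{CG07}, the population itself determines the elimination levels. We consider its last-particle version \cite{GHM}, which is also the mechanism of nested sampling \cite{Sk}. At each iteration, the replica with the lowest score $z$ is removed, a survivor is copied, and the copy is moved by a Markov kernel $K_z$ that preserves $\pi_z=\mathcal L(Y\,|\,h(Y)>z)$.

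Most of the theory concerns the \emph{idealized setting}, in which the new replica is an independent draw from $\pi_z$. The estimator is then unbiased and asymptotically normal \cite{GHM,BLR,BGT}. Br\'ehier \cite{B} proved that it satisfies a Large Deviations Principle as $n\to\infty$, with a rate function given on $(0,1)$ by
\begin{equation}\label{eq:I}
I(y)=\log(y)\log\Bigl(\frac{\log p}{\log y}\Bigr)+\log\Bigl(\frac yp\Bigr).
\end{equation}
He showed that neither crude Monte-Carlo nor splitting with equiprobable fixed levels has a better rate. He also noted that his setting corresponds to infinitely many Metropolis--Hastings steps per iteration, and that his analysis does not cover finitely many.

It is natural to regard the idealized setting as the best case. For the asymptotic variance, this is a theorem for two related algorithms: the one in which all replicas are resampled and moved at each level \cite{CDFG,CG16}, and AMS for trajectories of a diffusion \cite{CDGR}. In both, the descendants of a split replica evolve in the same way. In the last-particle algorithm, by contrast, the parent stays in place and only the copy moves. The difficulty of analyzing this algorithm with Markov moves is discussed in \cite{CR,SSDK}, and we know of no large deviations result for it.

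In this paper, we show that Markov moves can beat the rate \eqref{eq:I}, and that the supremum of the gain is exactly three. Our assumptions are that the distribution function of the score is continuous and strictly increasing, and that parents are chosen uniformly. Theorem \ref{th:lower} states that, for all $p,y\in(0,1)$ and $\delta>0$, the estimator $\hat p^{\,n}$ satisfies
$$
\liminf_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-y|<\delta\bigr)\ge-3I(y).
$$
No continuity, mixing or reversibility of the kernels is required. If each move consists of an even number of steps of a reversible chain, the bound holds with $I$ in place of $3I$, so that exact sampling is optimal in that class. Theorem \ref{th:sharp} shows that a single step of a suitable reversible chain approaches the factor $3$, when first $y\to p$ and then $p\to0$.

The lower bound is proved by a change of measure, following the usual scheme \cite{DZ}. Under the new measure, the scores of each replica approximately form a stationary renewal process. The main point is to choose this process so that its entropy cost is at most $3I(y)$ for every kernel. Since the kernels are only measurable, we obtain the required law of large numbers by exploring the ancestry of a replica, an idea borrowed from the interaction graphs of Graham and M\'el\'eard \cite{GM}. Our example uses the reflection of quantiles, a classical antithetic move in Markov chain Monte-Carlo; see \cite{GH,Neal}.

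Section \ref{sect:algo} describes the algorithm, and Section \ref{sect:results} contains the two theorems. Section \ref{sect:strategy} reduces the lower bound to an entropy estimate, which is proved in Section \ref{sect:cost}. The antithetic example is compared with the idealized algorithm in Section \ref{sect:comp}. The probabilistic estimates are gathered in Section \ref{sect:tech}, and Section \ref{sect:conclusion} lists open questions.

\section{Description of the Adaptive Multilevel Splitting algorithm}\label{sect:algo}

\subsection{Assumptions}

Let $Y$ have distribution $\pi$ on a standard Borel space $E$, let $h:E\to\R$ be measurable, and let $F$ be the distribution function of $h(Y)$. We fix $a$ such that $p=1-F(a)\in(0,1)$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:F}
The score $h$ takes its values in an open interval, and $F$ is a continuous increasing bijection from this interval onto $(0,1)$.
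\end{assumption}

\begin{assumption}\label{ass:K}
For each level $z<a$, $K_z$ is a Markov kernel on $E_z=\{h>z\}$ with $\pi_zK_z=\pi_z$, where $\pi_z=\pi(\cdot\,|E_z)$. The map $(z,\xi)\mapsto K_z(\xi,\cdot)$ is measurable.
\end{assumption}

\begin{defi}
The family $K=(K_z)$ is of \emph{positive type} if, for each $z$, a pair $(Y,Y')$ with distribution $\pi_z(d\xi)K_z(\xi,d\xi')$ can be realized as conditionally i.i.d.\ given some random variable.
\end{defi}

The idealized kernels $K_z(\xi,\cdot)=\pi_z$ are of positive type. So are the kernels $K_z=S_z^{2m}$ with $S_z$ reversible for $\pi_z$: condition on the state after $m$ steps. This way of obtaining positivity is well known. See \cite{RU}, and \cite{Live} for its use in diagnostics for nested sampling.

\subsection{The algorithm}

A rejected Metropolis--Hastings move creates a tie. As is customary, tied replicas are eliminated together.

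\begin{algo}[Last-particle AMS with kernels $K$]\label{algo}
~

\noindent{\bf Initialization:} Draw $n$ independent replicas from $\pi$, and set $\hat p^{\,n}=1$.

\noindent{\bf Iterations:} While the lowest score $Z$ satisfies $Z<a$:
\begin{itemize}
\item Let $D$ be the number of replicas with score $Z$. Multiply $\hat p^{\,n}$ by $1-D/n$, and stop if $D=n$.
\item Each of these $D$ replicas independently chooses a uniform parent $\xi$ among the $n-D$ others, and takes a new state drawn from $K_Z(\xi,\cdot)$.
\end{itemize}

\noindent{\bf End of the algorithm:} Return $\hat p^{\,n}$, which is $0$ if the loop never ends.
\end{algo}

With the idealized kernels, $D=1$ almost surely, and this is the algorithm ${\rm AMS}(n,1;a)$ of \cite{B}.

\subsection{Reduction to the exponential case}

The algorithm is unchanged if $h$ is replaced with $-\log(1-F\circ h)$ and the levels are relabelled accordingly. In the proofs, we therefore assume that $h>0$, that $h(Y)$ is exponential with mean $1$, and that $a=-\log p$. Then $\pi_z=e^z\one_{E_z}\pi$, and $e^{z-h}$ is uniform on $(0,1)$ under $\pi_z$. For $\theta>0$, formula \eqref{eq:I} becomes
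\begin{equation}\label{eq:psi}
I(p^\theta)=a\,\theta\,\psi(\theta),\qquad \psi(\theta)=\log\theta-1+\frac1\theta .
\end{equation}

\section{The large deviations results}\label{sect:results}

\begin{theo}\label{th:lower}
Under Assumptions \ref{ass:F} and \ref{ass:K}, for all $p,y\in(0,1)$ and $\delta>0$,
$$
\liminf_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-y|<\delta\bigr)\ge-3I(y).
$$
If $K$ is of positive type, the right-hand side can be replaced with $-I(y)$.
\end{theo}

Since $I$ is continuous on $(0,1)$, it follows that for $0<\epsilon<\min(p,1-p)$,
$$
\liminf_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-p|\ge\epsilon\bigr)\ge-3\min\bigl(I(p-\epsilon),I(p+\epsilon)\bigr).
$$
On the exponential scale, no kernels run with $n$ replicas can thus beat the idealized algorithm run with $3n$. The bound for kernels of positive type is attained, by \cite{B}.

To show that the general constant is optimal, we use the following move. Call $1-F(h(\xi))$ the \emph{value} of a state $\xi$. Under $\pi_z$, the value is uniform on $(0,w)$, where $w=1-F(z)$.

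\begin{defi}\label{def:anti}
From a state with value $v$, the \emph{antithetic kernel} $K_z$ draws a state from the conditional distribution of $Y$ given that its value is $w-v$.
\end{defi}

On the null set of values for which this conditional distribution is not properly defined, we draw from $\pi_z$. The kernel is reversible for $\pi_z$, because $v\mapsto w-v$ is an involution that preserves the uniform distribution.

\begin{theo}\label{th:sharp}
There are numbers $\sigma^2(p)>0$, with $\sigma^2(p)-\frac13\log(1/p)$ bounded on $(0,1)$, such that the algorithm with antithetic kernels satisfies, for each $p\in(0,1)$,
\begin{equation}\label{eq:local}
\limsup_{\epsilon\to0}\ \frac1{\epsilon^2}\ \limsup_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-p|\ge\epsilon p\bigr)\le-\frac1{2\sigma^2(p)}.
\end{equation}
Consequently, for every $c<3$ there is $p_0>0$ such that, for $p<p_0$ and $0<\epsilon<\epsilon_0(p,c)$,
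$$
\limsup_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-p|\ge\epsilon p\bigr)\le-c\,\max\bigl(I(p-\epsilon p),I(p+\epsilon p)\bigr).
$$
\end{theo}

The constant $3$ in Theorem \ref{th:lower} is therefore optimal on both sides of $p$, even among reversible kernels.

\begin{rem}
The following heuristic is not used in the proofs. With antithetic moves, each iteration decreases the sum of the $n$ values by the value of the parent. The progress of the algorithm is thus measured by roughly uniform increments, whose squared coefficient of variation is $1/3$. In the idealized setting it is measured by exponential increments, for which this quantity is $1$.
\end{rem}

\section{Strategy of the proof}\label{sect:strategy}

To obtain $\hat p^{\,n}\approx p^\theta$, we make each replica be eliminated $\theta$ times per unit of level on average. We parametrize the ways of doing so as follows.

\begin{defi}
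A \emph{profile} with parameter $\theta>0$ is a positive function $r\in\mathcal C^1((0,1])$ such that $\int_0^1r=1$, $r(1)=\theta$, $ur(u)\to0$ as $u\to0$, and
$$
f(u):=\frac1\theta\,\frac{d}{du}\bigl(ur(u)\bigr)>0 .
$$
\end{defi}

Then $f$ is also a probability density on $(0,1)$. The function $r$ will describe the current population, and $f$ the newly created states. For $z\in[0,a]$ and $\xi\in E_z$, set
$$
r_z(\xi)=\begin{cases}r(e^{z-h(\xi)})&\text{if }h(\xi)<a,\\[2pt] e^{a-z}\int_0^{e^{z-a}}r(u)\,du&\text{if }h(\xi)\ge a,\end{cases}
$$
and define $f_z$ from $f$ in the same way. These are the conditional expectations under $\pi_z$ of $r(e^{z-h})$ and $f(e^{z-h})$ given $\min(h,a)$. They are bounded above and below by positive constants, uniformly in $z$. Direct differentiation gives the balance equation
\begin{equation}\label{eq:balance}
\partial_z\bigl(e^zr_z(\xi)\bigr)=\theta\,e^zf_z(\xi),\qquad 0<z<\min(h(\xi),a).
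\end{equation}

Let $\rho_z=r_z\pi_z$ and $\nu_z=f_z\pi_z$. With $H$ denoting relative entropy, the \emph{cost} of the profile is
\begin{equation}\label{eq:cost}
\mathcal C=H(\rho_0\,|\,\pi)+\theta\int_0^aH(\nu_z\,|\,\rho_zK_z)\,dz .
\end{equation}
Theorem \ref{th:lower} follows from the next two propositions, applied with $\theta=\log y/\log p$.

\begin{propo}\label{prop:change}
For any profile with parameter $\theta$ and any $\delta>0$,
$$
\liminf_{n\to\infty}\frac1n\log\PP\bigl(|\hat p^{\,n}-p^\theta|<\delta\bigr)\ge-\mathcal C .
$$
\end{propo}

\begin{propo}\label{prop:cost}
For any $\theta>0$, some profile with parameter $\theta$ has cost $\mathcal C\le3I(p^\theta)$. If $K$ is of positive type, some such profile has cost $\mathcal C\le I(p^\theta)$.
\end{propo}

Proposition \ref{prop:change} is proved in Section \ref{sect:change}.

\section{Proof of Proposition \ref{prop:cost}}\label{sect:cost}

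Let $s_z$ be the density of $\rho_zK_z$ with respect to $\pi_z$. If $(Y,Y')$ has distribution $\pi_z(d\xi)K_z(\xi,d\xi')$, the invariance of $\pi_z$ gives
\begin{equation}\label{eq:s}
s_z(Y')=\E[r_z(Y)\,|\,Y'].
\end{equation}
We first separate the idealized rate from the rest of the cost.

\begin{lemme}\label{lem:identity}
For any profile with parameter $\theta$,
$$
\mathcal C=I(p^\theta)+\theta\int_0^a\Bigl(H(\nu_z\,|\,\rho_z)-\nu_z(\log s_z)\Bigr)dz .
$$
\end{lemme}

\begin{proof}
By \eqref{eq:balance},
$$
\partial_z\bigl(e^zr_z\log r_z\bigr)=e^z\bigl(\theta f_z\log r_z+\theta f_z-r_z\bigr).
$$
As $z\uparrow\min(h(\xi),a)$, the quantity $e^zr_z\log r_z$ tends to $e^{h(\xi)}\theta\log\theta$ if $h(\xi)<a$, and to $0$ otherwise. Integrating in $z$, and then against $\pi(d\xi)$, we get
$$
a\theta\log\theta-H(\rho_0\,|\,\pi)=\theta\int_0^a\nu_z(\log r_z)\,dz+a(\theta-1).
$$
It remains to use \eqref{eq:psi} and $H(\nu_z|\rho_zK_z)=\nu_z(\log r_z)+H(\nu_z|\rho_z)-\nu_z(\log s_z)$.
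\end{proof}

\subsection{The case of kernels of positive type}

Take $r(u)=\theta u^{\theta-1}$. Then $f=r$, so $H(\nu_z|\rho_z)=0$. Let $Y,Y'$ be conditionally i.i.d.\ given $\zeta$, and put $g=\E[r_z(Y)|\zeta]=\E[r_z(Y')|\zeta]$. By \eqref{eq:s}, $s_z(Y')=\E[g|Y']$. Two applications of Jensen's inequality give
$$
\nu_z(\log s_z)=\E\bigl[r_z(Y')\log\E[g|Y']\bigr]\ge\E\bigl[r_z(Y')\log g\bigr]=\E[g\log g]\ge0 .
$$
Lemma \ref{lem:identity} then yields $\mathcal C\le I(p^\theta)$.

\subsection{The general case}

Let $\lambda>0$. The entropy inequality $\nu(\varphi)\le H(\nu|\pi_z)+\log\pi_z(e^\varphi)$, with $\varphi=-\lambda^{-1}\log s_z$, gives
$$
-\nu_z(\log s_z)\le\lambda H(\nu_z\,|\,\pi_z)+\lambda\log\pi_z\bigl(s_z^{-1/\lambda}\bigr).
$$
The functions $s_z$, $r_z$ and $f_z$ are conditional expectations. Jensen's inequality therefore implies
$$
\pi_z\bigl(s_z^{-1/\lambda}\bigr)\le\int_0^1r^{-1/\lambda},\qquad H(\nu_z|\pi_z)\le\int_0^1f\log f,\qquad H(\nu_z|\rho_z)\le\int_0^1f\log\frac fr .
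$$
The profiles used below satisfy $ur\log r\to0$ at $0$. Integration by parts then gives $\theta\int_0^1f\log r=\theta\log\theta-\int_0^1ur'=\theta\psi(\theta)$. Combining these facts with Lemma \ref{lem:identity}, we obtain a bound that does not involve the kernels:
\begin{equation}\label{eq:Psi}
\mathcal C\le a\theta\,\Psi,\qquad\Psi=(1+\lambda)\int_0^1f\log f+\lambda\log\int_0^1r^{-1/\lambda}.
\end{equation}
By \eqref{eq:psi}, it suffices to choose $r$ and $\lambda$ so that $\Psi\le3\psi(\theta)$. For $\theta=1$, take $r=1$.

\subsubsection*{The range $\theta\le1/2$}

Take $r=f=\theta u^{\theta-1}$ and $\lambda=1$. Then $\Psi=2\psi(\theta)-\log(\theta(2-\theta))$, so
$$
3\psi(\theta)-\Psi=\frac1\theta-1+2\log\theta+\log(2-\theta).
$$
The derivative of this function is $(2\theta-1)/\theta^2-1/(2-\theta)<0$, and its value at $1/2$ is $\log(3e/8)>0$. It is thus positive on $(0,1/2]$.

\subsubsection*{The range $\theta>1/2$, $\theta\neq1$}

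Put $q=1-1/\theta\in(-1,1)$ and $b=1+q$. Take $\lambda=1/2$ and
$$
r(u)=\bigl(b^2-4qu\bigr)^{-1/2}.
$$
Then $r(1)=\theta$, $\int_0^1r=1$ and $\int_0^1r^{-2}=1+q^2$. The variable $w=1/r(u)$ runs from $b$ to $1-q$, and
$$
f(u)=(1-q)\frac{b^2+w^2}{2w^3}>0,\qquad\int_0^uf=(1-q)\frac{b^2-w^2}{4qw},\qquad f(1)=\theta^2(1+q^2).
$$
So $r$ is a profile. We integrate by parts, and use $\arctan\frac{1-q}{1+q}-\arctan1=-\arctan q$:
\begin{align*}
\int_0^1f\log f&=\log f(1)-\frac{1-q}{4q}\int_b^{1-q}\Bigl(1+\frac{4b^2}{b^2+w^2}-\frac{3b^2}{w^2}\Bigr)dw\\
&=2\log\theta+\log(1+q^2)-1-2q+(1-q^2)\frac{\arctan q}{q}.
\end{align*}
Since $\psi(\theta)=\log\theta-q$, we find, with $x=q^2\in(0,1)$,
\begin{equation}\label{eq:gap}
3\psi(\theta)-\Psi=\frac32\Bigl(1-(1-x)\frac{\arctan q}q\Bigr)-2\log(1+x).
\end{equation}
Now observe that
\begin{align*}
\frac d{dq}\Bigl(\frac{15q+4q^3}{15+9q^2}-\arctan q\Bigr)&=\frac{36q^6}{(15+9q^2)^2(1+q^2)}\ge0,\\
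\frac d{dx}\Bigl(\frac{x(5+x)}{5+3x}-\log(1+x)\Bigr)&=\frac{5x+4x^2+3x^3}{(5+3x)^2(1+x)}\ge0 .
\end{align*}
The first line gives $\frac{\arctan q}q\le\frac{15+4x}{15+9x}$. Hence the first term on the right of \eqref{eq:gap} is at least $\frac{2x(5+x)}{5+3x}$. By the second line, this is at least $2\log(1+x)$. Thus $\Psi\le3\psi(\theta)$, and Proposition \ref{prop:cost} is proved. \qed

\section{Comparison of the antithetic and idealized algorithms}\label{sect:comp}

In this section we prove Theorem \ref{th:sharp}. With antithetic kernels, the values of the replicas evolve autonomously. Initially they are independent uniform variables $U_1,\dots,U_n$. Let $W_j$ be the largest value after $j$ iterations. Iteration $j+1$ replaces it with
$$
V_{j+1}=W_j-(\text{one of the other $n-1$ values, chosen uniformly}).
$$
The current values are the image of $(U_1,\dots,U_n)$ under an invertible integer matrix. So, almost surely, there are no ties, and the null set mentioned after Definition \ref{def:anti} is avoided. We continue the recursion indefinitely, and denote its filtration by $(\mathcal F_j)$. Then
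$$
\hat p^{\,n}=(1-1/n)^J,\qquad J=\min\{j:W_j\le p\}.
$$

The effect of one value on the estimator is described by functions $\Omega_\ell$, $\ell\ge0$. They vanish outside $(0,1]$, and on $(0,1]$ they solve the Volterra equation
\begin{equation}\label{eq:Omega}
\Omega_\ell(u)=\one_{u\le e^{-\ell}}+\int_0^\ell\Omega_{\ell-t}(1-ue^t)\,dt .
\end{equation}
Picard iteration shows that the locally bounded solution is unique, that $0\le\Omega_\ell\le e^\ell$, and that $\Omega_\ell$ has total variation at most $2e^\ell$ on $\R$. With $U$ uniform on $(0,1)$, define
$$
\mathsf v(\ell)={\rm Var}\bigl(\Omega_\ell(U)\bigr),\qquad\sigma^2(p)=\mathsf v(a)+\int_0^a\mathsf v(\ell)\,d\ell .
$$
The next two lemmas are proved in Section \ref{sect:tech}.

\begin{lemme}\label{lem:variance}
For all $\ell>0$ we have $\int_0^1\Omega_\ell=1$, $\mathsf v(\ell)>0$ and $|\mathsf v(\ell)-\frac13|\le Ce^{-\ell/C}$, where $C$ is an absolute constant.
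\end{lemme}

\begin{lemme}\label{lem:linear}
Fix $p\in(0,1)$. There are constants $C,\eta_0>0$ and, for each $n$, a centered martingale with terminal value $\mathcal M$ and increments bounded by $C/n$, with the following property. If $\eta\le\eta_0$ and $n\ge\eta^{-2}$, then outside an event of probability at most $Cn^Ce^{-n\eta^2/C}$,
$$
\Bigl|\frac{\hat p^{\,n}}p-1-\mathcal M\Bigr|\le C\eta^{3/2},\qquad\bigl|n\langle\mathcal M\rangle-\sigma^2(p)\bigr|\le C\eta .
$$
Here $\langle\mathcal M\rangle$ is the total predictable quadratic variation.
\end{lemme}

We use Freedman's inequality \cite{Fr}: if a centered martingale has increments bounded by $c$, then for $x,w>0$,
\begin{equation}\label{eq:Freedman}
\PP\bigl(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le w\bigr)\le2\exp\Bigl(-\frac{x^2}{2(w+cx)}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By Lemma \ref{lem:variance}, $\sigma^2(p)>0$ and $\sigma^2(p)-a/3$ is bounded. Apply Lemma \ref{lem:linear} with $\eta=\epsilon^{4/5}$, and then \eqref{eq:Freedman}. For small $\epsilon$ and large $n$,
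$$
\PP\bigl(|\hat p^{\,n}-p|\ge\epsilon p\bigr)\le Cn^Ce^{-n\epsilon^{8/5}/C}+2\exp\Bigl(-\frac{n(\epsilon-C\epsilon^{6/5})^2}{2(\sigma^2(p)+2C\epsilon^{4/5})}\Bigr).
$$
As $\epsilon^{8/5}/\epsilon^2\to\infty$, this proves \eqref{eq:local}. For the idealized algorithm, \eqref{eq:I} gives $I(p\pm\epsilon p)\sim\epsilon^2/(2a)$ as $\epsilon\to0$. Since $a/\sigma^2(p)\to3$ as $p\to0$, the last assertion follows.
\end{proof}

\section{Proof of the technical estimates}\label{sect:tech}

\subsection{Proof of Proposition \ref{prop:change}}\label{sect:change}

Fix a profile. Choose a jointly measurable version of $s_z(\xi)$ with the same bounds as $r_z$, and choose $B>1$ such that $\phi_z=f_z/s_z$ takes its values in $[1/B,B]$. Constants below do not depend on $n$.

We define a tilted algorithm, with distribution $\QQ$. Its initial states $Y_1,\dots,Y_n$ are i.i.d.\ with distribution $\rho_0$. A replica eliminated at level $z$ performs \emph{trials} until one is accepted. A trial goes as follows.
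\begin{itemize}
\item Draw a uniform \emph{label} $\ell\in\{1,\dots,n\}$. Let $\xi$ be the state of replica $\ell$ at the start of the iteration. Equivalently, $\xi$ is the first state in the history of $\ell$ with score at least $z$.
\item If $h(\xi)=z$, the trial is \emph{void}. Otherwise draw $\xi'$ from $K_z(\xi,\cdot)$, and accept it as the new state with probability $\phi_z(\xi')/B$.
\end{itemize}
Each replica has its own i.i.d.\ sequence of labels and auxiliary random variables, which it uses in order.

Number the replacements $j=1,\dots,\mathcal N$ chronologically. For the $j$-th one, let $z_j$ be the level, $\xi_j$ the new state, $\Gamma_j$ the number of non-void trials, and $\mu_j$ the empirical distribution of the survivors. Let $D_{\max}$ be the largest number of replicas eliminated in one iteration.

\begin{lemme}\label{lem:LLN}
With $\QQ$-probability tending to $1$, the tilted algorithm reaches the level $a$ in finitely many iterations. Moreover, in $\QQ$-probability,
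\begin{gather*}
\frac{\mathcal N}n\to\theta a,\qquad\frac1n\sum_{j\le\mathcal N}\Gamma_j\to B\theta a,\qquad\frac{D_{\max}}n\to0,\\
\frac1n\Bigl(\sum_{i\le n}\log r_0(Y_i)+\sum_{j\le\mathcal N}\log\phi_{z_j}(\xi_j)\Bigr)\to\mathcal C .
\end{gather*}
\end{lemme}

We first deduce the proposition. By the lemma, $\log\hat p^{\,n}=\sum\log(1-D/n)\to-\theta a$ in $\QQ$-probability.

Put $x_j=\mu_jK_{z_j}\phi_{z_j}\in[1/B,B]$. Given the past, $\xi_j$ has distribution $\mu_jK_{z_j}$ under $\PP$, and has density $\phi_{z_j}/x_j$ with respect to this distribution under $\QQ$. On terminating runs, the likelihood ratio $\Lambda=d\QQ/d\PP$ of the sequence of states therefore satisfies
$$
\log\Lambda=\sum_{i\le n}\log r_0(Y_i)+\sum_{j\le\mathcal N}\log\phi_{z_j}(\xi_j)-\sum_{j\le\mathcal N}\log x_j .
$$
Given the past, $\Gamma_j$ is geometric, with mean $B/x_j$ and variance at most $B^4$. Doob's inequality, applied to the first $\lceil(\theta a+1)n\rceil$ replacements, shows that $\sum_{j\le\mathcal N}(\Gamma_j-B/x_j)=o(n)$ in probability. Hence, in probability,
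$$
-\sum_{j\le\mathcal N}\log x_j\le\sum_{j\le\mathcal N}\Bigl(\frac1{x_j}-1\Bigr)=\frac1B\sum_{j\le\mathcal N}\Gamma_j-\mathcal N+o(n)=o(n).
$$
For $\gamma>0$, consider the event that the run terminates, $|\hat p^{\,n}-p^\theta|<\delta$ and $\log\Lambda\le n(\mathcal C+\gamma)$. Its $\QQ$-probability tends to $1$, so its $\PP$-probability is eventually at least $\frac12e^{-n(\mathcal C+\gamma)}$. This proves Proposition \ref{prop:change}.

\begin{proof}[Proof of Lemma \ref{lem:LLN}]
\emph{Step 1: a recursive construction.} For $t\le a$, the following procedure $\Read(i,t)$ computes the first state of replica $i$ with score at least $t$. It keeps in memory everything it computes.
\begin{quote}
Reveal $Y_i$ if this has not been done. While the last computed state of $i$ has a score $z<t$, perform the next trial of $i$: reveal its label $\ell$, call $\Read(\ell,z)$, and complete the trial with the answer. Then return the first state of $i$ with score at least $t$.
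\end{quote}
Thresholds decrease along nested calls. A call to a replica that is already waiting for an answer therefore returns at once.

Let $T_i\le\infty$ be the total number of labels revealed by $\Read(i,a)$, started with an empty memory. Suppose that all the $T_i$ are finite. The outcome of a trial at level $z$ depends only on its own randomness, on the initial states and on trials at lower levels. By induction over the finitely many levels involved, the $n$ procedures and the tilted algorithm produce the same histories. In particular, the algorithm reaches $a$.

\medskip
\emph{Step 2: the free recursion.} In the \emph{free} version of $\Read$, every label points to a new, independent replica. Call the first replica the root, and let $T(t)$ be the number of labels revealed. We claim the following, for all $t\le a$.
\begin{itemize}
\item[(a)] The free recursion terminates almost surely, and its answer has distribution $\rho_t$. The states of the root form a Markov chain with initial distribution $\rho_0$ and transitions $\xi\mapsto\nu_{h(\xi)}$. The levels of its eliminations and of its trials have mean measures $\theta\,dz$ and $B\theta\,dz$ on $(0,t)$. Almost surely, no trial is void.
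\item[(b)] $\E[T(t)^{12}]\le C$ uniformly in $t$, even if the initial state of the root is prescribed arbitrarily.
\end{itemize}

Truncate the recursion at depth $d$: a call at that depth, with threshold $z$, is answered by an independent draw from $\rho_z$. We prove (a) for the truncated recursion by induction on $d\ge1$.

By the truncation or the induction hypothesis, a trial of the root at level $z$ receives an answer with distribution $\rho_z$, independently of the past. It is thus non-void, it is accepted with probability $\rho_zK_z\phi_z/B=1/B$, and the accepted state has distribution $\nu_z$. Since $\inf_z\nu_z(h\ge a)>0$, the number $A$ of trials of the root is dominated by a fixed geometric variable.

Until they pass $t$, the scores of the root form a renewal process. Its increments have density $e^{-x}f(e^{-x})$, and hence tail $e^{-x}r(e^{-x})/\theta$. The first score has density $e^{-x}r(e^{-x})$, which is $\theta$ times this tail. The renewal process is therefore stationary, with intensity $\theta$. The distribution of the answer is the restriction of $\rho_0+\theta\int_0^t\nu_z\,dz$ to $\{h\ge t\}$, which is $\rho_t$ by \eqref{eq:balance}. This completes the induction.

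The mean number of calls at depth $d$ is $(B\theta t)^d/d!$. So the truncated and untruncated recursions agree with probability tending to $1$ as $d\to\infty$, and (a) follows.

For (b), let $m_d(t)$ be the twelfth moment of $1+T(t)$ in the truncated recursion, with $m_0=1$. Let the $j$-th trial of the root have level $t_j$ and reveal $\tau_j$ labels, including its own. Since $\sum_j\tau_j\le2\max_jj^2\tau_j$,
\begin{equation}\label{eq:moment}
m_d(t)\le C+C\,\E\sum_{j\le A}j^{24}\,m_{d-1}(t_j).
\end{equation}
The Cauchy--Schwarz inequality, the geometric bound on $A$ and the mean measure of the $t_j$ give $m_d(t)^2\le C+C\int_0^tm_{d-1}^2$. By induction, $m_d(t)^2\le Ce^{Ct}$, and Fatou's lemma removes the truncation. If the initial state of the root is prescribed, the bound on $A$ and the inequality \eqref{eq:moment} still hold, with the same bounded function $m_{d-1}$ on the right. This proves (b).

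\medskip
\emph{Step 3: no exploration is long.} Let $b=\lfloor n^{1/10}\rfloor$ and $M=3b^2$. We show that $\QQ(T_1>M)=o(1/n)$.

A \emph{collision} is a label equal to the root or to an earlier label. Given the past, the $j$-th label is a collision with probability at most $j/n$. The probability of two collisions among the first $M+1$ labels is thus $O(M^4/n^2)=O(n^{-6/5})$.

Until its first collision, the procedure is a free recursion. By (b), it reveals more than $b$ labels, with no collision among the first $b$, with probability $O(b^{-12})$.

Suppose instead that a first collision occurs among the first $b$ labels. At that time at most $b+1$ calls are pending. They are completed one at a time, the innermost first. As long as there is no second collision, each of them continues as a free recursion from a prescribed state. By (b), the probability that one of them reveals more than $b$ further labels in this way is $O(b^{-11})$.

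Outside these three events, $T_1\le b+(b+1)b\le M$. Hence $\QQ(T_1>M)=O(n^{-11/10})$, and $\QQ(\max_iT_i\le M)\to1$. With Step 1, this proves the first assertion of the lemma.

\medskip
\emph{Step 4: the law of large numbers.} Run $\Read(i,a)$ and $\Read(i',a)$ for $i\ne i'$. Unless a label is repeated or belongs to $\{i,i'\}$, they coincide with two independent free recursions. By (b), this coupling fails with probability $O(1/n)$.

Let $\Phi_i$ be a fixed function of the states and trials of replica $i$, with $|\Phi_i|\le C(1+T_i)$. The variables $\Phi_i\one_{T_i\le M}$ are $O(M)$, and their pairwise covariances are $O(M^2/n)=o(1)$. Their common mean tends to the mean of $\Phi$ in the free recursion. By Chebyshev's inequality and Step 3, $\frac1n\sum_i\Phi_i$ converges in probability to that mean.

We apply this to the number of eliminations of $i$, to its number of non-void trials, and to $\log r_0(Y_i)$ plus the sum of $\log\phi_{z_j}(\xi_j)$ over its replacements. By (a), the three limits are $\theta a$, $B\theta a$ and
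$$
H(\rho_0\,|\,\pi)+\theta\int_0^a\nu_z(\log\phi_z)\,dz=\mathcal C .
$$

Finally, two independent free roots almost surely have no score below $a$ in common. The expected number of pairs $i\ne i'$ with $T_i,T_{i'}\le M$ that share such a score is therefore $O(n)$. Hence $D_{\max}(D_{\max}-1)=O(n)$ in probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:variance}}

All functions on $(0,1]$ are extended by zero. For a bounded function $\chi$, let $P_\ell\chi$ be the solution of
$$
P_\ell\chi(u)=\chi(ue^\ell)+\int_0^\ell P_{\ell-t}\chi(1-ue^t)\,dt,\qquad u\in(0,1].
$$
The operators $P_\ell$ are positive, they form a semigroup by uniqueness, and $\Omega_\ell=P_\ell1$. The integral $m(\ell)=\int_0^1P_\ell\chi$ solves $m(\ell)=e^{-\ell}m(0)+\int_0^\ell e^{-t}m(\ell-t)\,dt$, so it is constant. Substitution shows that $\Omega_\infty(u)=2(1-u)$ is a fixed point.

Let $\ell_0=\log4$, $\chi\ge0$ and $u\in[1/4,3/4]$. Then
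$$
P_{\ell_0}\chi(u)\ge\int_0^{\ell_0}\chi(4e^{-t}-4u)\,dt\ge\frac14\int_0^1\chi,
$$
because the argument of $\chi$ sweeps the whole of $(0,1]$ at speed at most $4$. By Doeblin's argument, $P_{\ell_0}$ contracts the $L^1$ norm of functions with zero integral by the factor $7/8$. Thus $\Omega_\ell\to\Omega_\infty$ exponentially fast in $L^1$.

By \eqref{eq:Omega}, $\Omega_\ell(u)\le e^\ell\log(1/u)$ for $u>e^{-\ell}$. This shows that $\mathsf v(\ell)>0$. It also gives $\Omega_1\le C\Omega_\infty$, and by positivity $\Omega_\ell\le C\Omega_\infty$ for all $\ell\ge1$. The functions $\Omega_\ell$ are therefore uniformly bounded. Consequently $\mathsf v(\ell)=\int\Omega_\ell^2-1$ converges exponentially fast to $\int\Omega_\infty^2-1=1/3$. \qed

\subsection{Proof of Lemma \ref{lem:linear}}

Constants depend only on $p$, and we only consider indices $j\le\lceil n(a+1)\rceil$. We discard finitely many events, each of probability at most $Cn^Ce^{-n\eta^2/C}$.

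\medskip
\emph{Step 1: a linear equation.} Let $nG_j(v)$ be the number of values among $U_1,\dots,U_n,V_1,\dots,V_j$ that are at most $v$. The current values are exactly those that are at most $W_j$, so $G_j(W_j)=1$. Put $\alpha=1+1/n$ and, for $v\ge0$,
\begin{align*}
\overline G_j(v)&=\min(v,1)+\frac1n\sum_{i<j}\alpha^i\min(v,W_i),\\
N_j(v)&=G_j(v)-\min(v,1)-\frac1n\sum_{i<j}\PP(V_{i+1}\le v\,|\,\mathcal F_i).
\end{align*}
For each $v$, $nN_j(v)$ is a sum of $n+j$ martingale increments bounded by $1$. Let $R_j=G_j-\overline G_j$, extended by zero to $v<0$.

For $0\le v\le W_{j-1}$, where $W_{-1}=1$, we have $\overline G_j(v)=\alpha^jv$. Also, $\PP(V_{j+1}\le v|\mathcal F_j)=G_j(W_j)-G_j(W_j-v)+O(1/n)$. Hence, uniformly in $v\ge0$,
\begin{gather}
R_j(W_j)=1-\alpha^jW_j,\label{eq:W}\\
\PP(V_{j+1}\le v\,|\,\mathcal F_j)=\alpha^j\min(v,W_j)+R_j(W_j)-R_j(W_j-v)+O(1/n),\label{eq:V}\\
R_j(v)=N_j(v)+\frac1n\sum_{i<j}\bigl(R_i(W_i)-R_i(W_i-v)\bigr)+O(1/n).\label{eq:R}
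\end{gather}

\medskip
\emph{Step 2: the size of $R$.} By the Azuma--Hoeffding inequality, we may assume that $|N_j(v)|\le\eta$ for all $j$ and all $v$ in the grid $\{0,1/n,\dots,1\}$. The function $G_j$ is nondecreasing and $\overline G_j$ is $C$-Lipschitz, so $\|R_j\|_\infty$ exceeds the maximum of $|R_j|$ on the grid by at most $C/n$. Gronwall's lemma applied to \eqref{eq:R}, followed by \eqref{eq:W}, gives
\begin{equation}\label{eq:size}
\|R_j\|_\infty\le C\eta,\qquad|W_j-e^{-j/n}|\le C\eta,\qquad|J-na|\le Cn\eta .
\end{equation}
By \eqref{eq:V}, the conditional distribution function of $V_j$ is then within $C\eta$ of that of the uniform distribution on $(0,e^{-j/n})$.

\medskip
\emph{Step 3: the increments of $R$.} Let $v,v'$ be grid points with $|v-v'|\le3\eta$. On the event of Step 2, the martingale $n(N_j(v)-N_j(v'))$ has predictable variation at most $Cn\eta$. By \eqref{eq:Freedman}, we may assume that $|N_j(v)-N_j(v')|\le\eta^{3/2}$ for all such pairs and all $j$.

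Let $o_j$ be the supremum of $|R_j(v)-R_j(v')|$ over all real $v,v'$ with $|v-v'|\le\eta$. Approximate an interval from inside and from outside by grid intervals, and use monotonicity as in Step 2. Then \eqref{eq:R} yields $o_j\le\eta^{3/2}+\frac3n\sum_{i<j}o_i+C/n$, whence
\begin{equation}\label{eq:osc}
o_j\le C\eta^{3/2}.
\end{equation}

Let $m=\lfloor na\rfloor$. By the Azuma--Hoeffding inequality, we may also assume that $|N_j(p)-N_m(p)|\le\eta^{3/2}$ whenever $|j-m|\le Cn\eta$. Then \eqref{eq:R} and \eqref{eq:size} give $R_J(p)=R_m(p)+O(\eta^{3/2})$. Since $W_J\le p<W_{J-1}$, we have $R_J(p)=1-\alpha^Jp$. Moreover, $\hat p^{\,n}=\alpha^{-J}(1+O(1/n))$. Therefore
\begin{equation}\label{eq:error}
\frac{\hat p^{\,n}}p-1=R_m(p)+O(\eta^{3/2}).
\end{equation}

\medskip
\emph{Step 4: the martingale.} For $t\in[0,a]$, write $R(t,v)=R_{\lfloor nt\rfloor}(v)$ and $N(t,v)=N_{\lfloor nt\rfloor}(v)$. On bounded measurable functions that vanish for $v<0$, define
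$$
\mathcal Vg(t,v)=\int_0^t\bigl(g(\tau,e^{-\tau})-g(\tau,e^{-\tau}-v)\bigr)d\tau,\qquad v\ge0 .
$$
By \eqref{eq:size} and \eqref{eq:osc}, equation \eqref{eq:R} becomes $R=N+\mathcal VR+O(\eta^{3/2})$. In the uniform norm, $\|\mathcal V^k\|\le(2a)^k/k!$. Hence $R=(1-\mathcal V)^{-1}N+O(\eta^{3/2})$.

For $x>0$, let $\mathbf e_{s,x}(t,v)=\one_{t\ge s}\one_{v\ge x}$ and $\omega_s(x)=\bigl((1-\mathcal V)^{-1}\mathbf e_{s,x}\bigr)(a,p)$. The definition of $\mathcal V$ gives
$$
\mathcal V\mathbf e_{s,x}=\int_s^a\one_{x<e^{-\tau}}\,\mathbf e_{\tau,e^{-\tau}-x}\,d\tau,
$$
and thus
\begin{equation}\label{eq:omega}
\omega_s(x)=\one_{x\le p}+\int_s^a\one_{x<e^{-\tau}}\,\omega_\tau(e^{-\tau}-x)\,d\tau .
\end{equation}
Comparison with \eqref{eq:Omega} shows that $\omega_s(x)=\Omega_{a-s}(e^sx)$.

The function $N$ is a signed mixture of the functions $\mathbf e_{s,x}$. By linearity, $R_m(p)=\mathcal M+O(\eta^{3/2})$, where
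$$
\mathcal M=\frac1n\sum_{i=1}^n\bigl(\omega_0(U_i)-1\bigr)+\frac1n\sum_{j=1}^m\Bigl(\omega_{j/n}(V_j)-\E\bigl[\omega_{j/n}(V_j)\,|\,\mathcal F_{j-1}\bigr]\Bigr).
$$
Its increments are bounded by $C/n$. With \eqref{eq:error}, this proves the first estimate of the lemma.

The functions $\omega_s$ and $\omega_s^2$ have uniformly bounded variation. By the last sentence of Step 2, the conditional variance of $\omega_{j/n}(V_j)$ is therefore $\mathsf v(a-j/n)+O(\eta)$. By \eqref{eq:omega}, the map $s\mapsto\mathsf v(a-s)=e^s\int_0^1\omega_s^2-1$ is Lipschitz. Summing over $j$, and adding the contribution $\mathsf v(a)$ of the initial values, we get $n\langle\mathcal M\rangle=\sigma^2(p)+O(\eta)$. \qed

\section{Conclusion and perspectives}\label{sect:conclusion}

For the last-particle algorithm with uniformly chosen parents, the rate function of \cite{B} is the best possible among kernels of positive type. Among all invariant kernels it can be exceeded, and $3$ is the smallest constant that bounds the gain for all probabilities and all deviations.

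Several questions remain. Theorem \ref{th:lower} is a lower bound, and we have not proved a full Large Deviations Principle for general kernels. In Theorem \ref{th:sharp}, the admissible size of the deviation depends on $p$. We expect, but have not proved, that the factor $3$ is also approached for a fixed relative error as $p\to0$. Our recursive construction uses the fact that a replica is resampled at its own score, so it does not cover the elimination of $k>1$ replicas at a common level. Finally, it would be useful to know how much of the gain can be obtained with moves that do not require $F$, such as over-relaxed or reflective samplers.

\end{document}
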